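# Two crossing pairs can force integral totally unimodular formulations to have exponential size

Claude

*Autonomous unpublished manuscript*

Schrijver's framework derives total dual integrality by passing, for each objective function, to a totally unimodular cross-free subsystem. We ask when a single totally unimodular system with extra variables can do this work. If each set in the family crosses at most one other, a network matrix of linear size suffices. We then construct systems with O(m) sets and exactly two crossing pairs for which every totally unimodular formulation with integer right-hand side and integer projection has size 2^{Ω(m)}. The same method gives an exponential lower bound on such formulations for the Lucchesi–Younger theorem.

*Key words:* Total Dual Integrality, Cross-Free Family, Total Unimodularity, Network Matrix, Extended Formulation, Lower Bound, Lucchesi–Younger.

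## 1. Introduction

A *totally unimodular formulation* of a polyhedron $P$ consists of a polyhedron

$$Q=\{y\in\mathbb R^N \mid y\ge 0,\ Ay=d\},\tag{1}$$

with $A$ totally unimodular, and an affine map $\pi$ with $\pi(Q)=P$. Its *size* is $N$. We call it *integral* if $d$ and the coefficients of $\pi$ are integers. By the theorem of Hoffman and Kruskal [7], an integral formulation proves that $P$ is an integer polyhedron. A totally unimodular system of $p$ inequalities in $q$ variables can be put in the form (1) with $N=p+2q$.

Schrijver [13] unified the models of Edmonds and Giles [1] and several others in one theorem. Its proof finds a totally unimodular subsystem that depends on the objective function. One may hope to remove this dependence by adding variables, at least when few sets cross. The example in [13] that lies outside the earlier models has just one crossing pair.

We show that the hope is justified for one crossing pair, and more generally for any number of disjoint pairs (Theorem 1). For integral formulations it fails exponentially as soon as one set crosses two others (Theorem 2).

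The closest earlier work is that of Fiorini and Pashkovich [2]. They proved exponential lower bounds for uncapacitated flow formulations, and asked for lower bounds in the capacitated case. Formulations (1) include capacitated flows, so Theorem 2 gives such a bound when the capacities and the projection are integral. Bounds on general extension complexity, as in Yannakakis [16] and Rothvoss [11], cannot yield Theorem 2, since our polytopes have only polynomially many facets. On the positive side, Fujishige and Peis [3] reduced a class of lattice polyhedra to the Edmonds–Giles model.

Three ideas are borrowed. Making the projection nonnegative is a step in [2]. Attaching a gadget to each variable to strengthen a lower bound is the idea of lifting theorems, such as that of Göös, Jain and Watson [4]. The four-arrow network in Section 2 is a form of the classical representation of a submodular function of two variables by cuts (Hammer [6]).

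The *quadrants* of two subsets $S,T$ of $V$ are $S\cap T$, $S\setminus T$, $T\setminus S$ and $V\setminus(S\cup T)$. The sets *cross* if all four quadrants are nonempty. A collection is *cross-free* if it has no crossing pair.

## 2. Total unimodularity from few crossings

We recall the framework of [13]. Given are a collection $\mathscr C$ of subsets of a finite nonempty set $V$, vectors $b,c\in(\mathbb R\cup\{\pm\infty\})^n$, and functions $f:\mathscr C\to\mathbb R$ and $h:\mathscr C\to\{0,\pm1\}^n$. There are two axioms.

> **(2)** Let $S,T,U\in\mathscr C$ and $1\le j\le n$.
> (a) If $S\subseteq T$, then $h(S)_jh(T)_j\ge0$.
> (b) If $S\cap T=\emptyset$ or $S\cup T=V$, then $h(S)_jh(T)_j\le0$.
> (c) If $h(S)_jh(U)_j\ne0$, then $h(T)_j\neq0$ in each of the cases $S\subseteq T\subseteq U$, $\ S\subseteq T\subseteq V\setminus U$, $\ S\subseteq V\setminus T\subseteq U$, $\ V\setminus S\subseteq T\subseteq U$.

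> **(3)** Each ordered pair $S,T$ of crossing members admits $S',T'\in\mathscr C$, with $S'$ a proper subset of $S$, such that
> $$(h(S)+h(T)-h(S')-h(T'))x\le f(S)+f(T)-f(S')-f(T')\quad\text{whenever } b\le x\le c.$$

Under these axioms, [13] shows that the system

$$b\le x\le c,\qquad h(S)x\le f(S)\quad(S\in\mathscr C)\tag{4}$$

is totally dual integral. Hence it determines an integer polyhedron if $f,b,c$ are integral.

**Theorem 1.** *Let (2) and (3) hold. Suppose that each set in $\mathscr C$ crosses at most one other, and let $\kappa$ be the number of crossing pairs. Then the polyhedron (4) is obtained by projecting away at most $4\kappa$ variables from a system (4) that satisfies (2) and has a cross-free collection of at most $|\mathscr C|+4\kappa$ sets. In particular it has a totally unimodular formulation of size $O(n+|\mathscr C|)$, which is integral if $f,b,c$ are.*

**Theorem 2.** *For each $m\geq 1$ there is a system (4) satisfying (2) and (3), with $O(m)$ sets, $O(m^2)$ variables, $b\equiv0$, $c\equiv1$, $f$ taking values in $\{0,\pm1\}$, and exactly two crossing pairs, such that the least size of an integral totally unimodular formulation of its polytope is $2^{\Theta(m)}$.*

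**Remark.** The main examples of (2) come from a directed graph on $V$ with arrows $a_1,\dots,a_n$, by

$$h(S)_j=+1\ \text{ if } a_j \text{ leaves } S,\qquad -1\ \text{ if } a_j\text{ enters } S,\qquad 0\ \text{ otherwise}.\tag{5}$$

If (2) holds and $\mathscr C$ is cross-free, the rows $h(S)$ form a network matrix, which is totally unimodular [1, 13]. In Theorem 2 the two crossing pairs share a set. Deleting the inequality of this set, which merely says that one variable is at most another, leaves a network matrix.

We prove Theorem 1 here, and Theorem 2 in Sections 3 to 5. First we show that (5) is no restriction.

**Lemma.** *If (2) holds, points can be added to $V$ and to the members of $\mathscr C$, without changing which members cross or contain one another, so that $h$ has the form (5).*

**Proof.** Let $\mathscr D$ consist of the members of $\mathscr C$ and their complements. Put $h(V\setminus S):=-h(S)$, which is consistent by (2)(b) and (c). Then (2) says:

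$$\text{if } X\subseteq Y\subseteq Z \text{ are in }\mathscr D\text{ and } h(X)_jh(Z)_j\ne0,\text{ then } h(X)_j=h(Y)_j=h(Z)_j.\tag{6}$$

Suppose a new point is put in exactly one of $X$ and $V\setminus X$ for each $X\in\mathscr D$, and that the sets receiving it are closed under taking supersets in $\mathscr D$. Then no empty quadrant becomes nonempty. For each $j$ we add two such points, the tail and the head of $a_j$.

Fix $v\in V$. A set $X$ with $h(X)_j=+1$ receives only the tail, and a set with $h(X)_j=-1$ only the head. Call a set $X$ with $h(X)_j=0$ *high* if it contains some $Y\in\mathscr D$ with $h(Y)_j\neq0$, and *low* if it is contained in one. By (6) it is not both. High sets receive both points and low sets neither. Each remaining set receives both points if it contains $v$, and neither otherwise.

This rule respects complements. By (6), a superset of a set with $h(X)_j\ne0$ has the same value or is high, and a superset of a high set is high. A superset of a remaining set is high or is itself a remaining set. So the rule is closed under supersets. □

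**Proof of Theorem 1.** Let $P$ be the polyhedron (4). We may assume that the box $b\le x\le c$ is nonempty and that $h$ is given by (5). For $g:V\to\mathbb Z$ put $h(g)_j:=g(\text{tail of }a_j)-g(\text{head of }a_j)$. Thus $h(X)=h(\chi^X)$ for $X\subseteq V$, where $\chi^X$ is the incidence vector.

Order $\mathscr C$ so that each set precedes its proper supersets. For each crossing pair $\{S,T\}$, choose $S',T'\in\mathscr C$ satisfying the inequality in (3), with $S'$ as early as possible. Applying (3) to both orders of the pair shows that $S'$ precedes both $S$ and $T$. Moreover, $S'$ and $T'$ do not cross, since otherwise (3) applied to them would give an earlier choice.

If $T'\in\{S,T\}$, the inequality of the other member of the pair follows from the box and the inequality of the earlier set $S'$. Delete all members that are redundant for this reason. By induction along the order, this does not change $P$.

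Consider a remaining pair $\{S,T\}$, and let $V_1,\dots,V_4$ be its quadrants in the order listed in Section 1. We use the following fact:

> **(7)** If $Z$ crosses neither $S$ nor $T$, then $Z$ or its complement lies in a quadrant.

Indeed, one side of $Z$ lies in a side of $S$, and one side of $Z$ lies in a side of $T$. These must be the same side of $Z$, since otherwise a side of $S$ and a side of $T$ would cover $V$.

We claim that there are numbers $\varphi,\psi$, integers if $f,b,c$ are integral, such that

$$\varphi+\psi=f(S)+f(T),\qquad h(S\cap T)x\le\varphi\ \text{ and }\ h(S\cup T)x\le\psi\quad(x\in P).\tag{8}$$

Neither $S'$ nor $T'$ equals $S$ or $T$, so (7) applies to both. Hence, up to a constant, $\chi^S+\chi^T-\chi^{S'}-\chi^{T'}$ equals

$$g:=\chi^{V_1}-\chi^{V_4}\pm\chi^X\pm\chi^Y,$$

where $X$ and $Y$ are sides of $S'$ and $T'$, in some order, each lying in a quadrant. As $X$ and $Y$ neither cross nor cover $V$, we may assume that $Y\subseteq X$ or $X\cap Y=\emptyset$.

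Start from $\chi^{V_1}-\chi^{V_4}$, and add first $\pm\chi^X$ and then $\pm\chi^Y$. Each step changes an integer function by $\pm1$ on a set where it is constant. So each step changes only the positive part or only the negative part. With $g_1:=\max(g,0)$ and $g_2:=\min(g,0)$ we obtain

$$h(g_1)=h(S\cap T)-\sum_{Z\in\mathscr I_1}h(Z),\qquad h(g_2)=h(S\cup T)-\sum_{Z\in\mathscr I_2}h(Z),$$

where $\mathscr I_1,\mathscr I_2$ partition the list $S',T'$.

Let $M(g)$ be the supremum of $h(g)x$ over the box. Both $g_1$ and $g_2$ are nondecreasing functions of $g$, so $h(g_1)_j$ and $h(g_2)_j$ never have opposite signs. Therefore

$$M(g_1)+M(g_2)=M(g)\le f(S)+f(T)-f(S')-f(T').$$

Now (8) holds with $\varphi:=M(g_1)+\sum_{Z\in\mathscr I_1}f(Z)$ and $\psi:=f(S)+f(T)-\varphi$.

Having found $\varphi,\psi$ for all remaining pairs, we eliminate the pairs one at a time. Add new points $v_1,\dots,v_4$ and arrows $(v_1,v_2),(v_1,v_3),(v_2,v_4),(v_3,v_4)$, with variables $y_{12},y_{13},y_{24},y_{34}\ge0$. By (7), every other member of the collection, or its complement, lies in a quadrant. In the second case add all four points to that member. Its inequality is unchanged.

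Replace $S$ and $T$ by the sets $V_i\cup\{v_i\}$ $(i=1,2,3)$ and their complements. The new sets cross nothing, and no new crossings arise among the old sets. Choose $f$ on the new sets so as to impose

$$\begin{aligned}h(V_1)x+y_{12}+y_{13}&=\varphi,\\ h(V_2)x-y_{12}+y_{24}&=f(S)-\varphi,\\ h(V_3)x-y_{13}+y_{34}&=f(T)-\varphi.\end{aligned}$$

These equations are equivalent to

$$\begin{aligned}y_{12}+y_{13}&=\varphi-h(S\cap T)x,& y_{13}+y_{24}&=f(S)-h(S)x,\\ y_{24}+y_{34}&=\psi-h(S\cup T)x,& y_{12}+y_{34}&=f(T)-h(T)x.\end{aligned}$$

This is a $2\times2$ transportation problem with equal total supply and demand. It has a nonnegative solution if and only if the four right-hand sides are nonnegative. By (8), the new system still projects onto $P$. When all pairs have been eliminated, the collection is cross-free. □

## 3. A system with two crossing pairs

Let $V:=\{1,\dots,10\}$, and let $h$ be given by (5) for the following arrows.

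| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| tail | 7 | 4 | 1 | 3 | 5 | 3 | 2 | 6 | 1 | 9 | 8 | 4 |
| head | 1 | 10 | 2 | 4 | 2 | 6 | 3 | 5 | 8 | 4 | 1 | 9 |

Let $\mathscr C$ consist of $\emptyset$, the sets $\{i\}$ and $V\setminus\{i\}$ for $i=1,2,3,4$, and

$$S:=V\setminus\{6,7\},\qquad U:=\{5,10\},\qquad T:=\{3,4,6,9,10\}.$$

With $f\equiv0$, $b\equiv0$ and $c\equiv1$, system (4) reads $0\le x\le1$ and

$$\begin{gathered}x_1=x_3+x_9-x_{11},\qquad x_2=x_4+x_{10}-x_{12},\qquad x_7=x_3+x_5=x_4+x_6,\\ x_6\le x_1+x_8,\qquad x_5\le x_2+x_8,\qquad x_8\le x_7.\end{gathered}\tag{9}$$

The last three inequalities belong to $S$, $U$ and $T$, respectively. Since $U\subseteq S$, the only crossing pairs are $\{S,T\}$ and $\{U,T\}$. Condition (3) holds with $S'=\emptyset$, because

$$(h(S)+h(T)-h(\{3\}))x=-x_1-x_4,\qquad (h(U)+h(T)-h(V\setminus\{2\}))x=-x_2-x_3 .$$

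So the system determines a 0,1-polytope $R_0$.

**Proposition.** *The polytope $R_0$ has no totally unimodular formulation, of any size and with any real $d$, in which each $x_i$ has the form $\pm y_j+\text{constant}$.*

A linear space is *regular* if it is the kernel of a totally unimodular matrix. Regularity is preserved by taking the orthogonal complement, and by projecting away, setting to zero, duplicating or negating a coordinate [14, 15]. The Hoffman–Kruskal theorem gives:

> **(10)** If a regular space contains a vector satisfying given integer (or infinite) lower and upper bounds, it contains an integer vector satisfying them.

In particular, each integer vector $w$ in a regular space can be *halved*: it is the sum of two integer vectors of the space, each between $\lfloor w/2\rfloor$ and $\lceil w/2\rceil$.

**Proof of the Proposition.** Suppose such a formulation exists. Let $x^0\in R_0$ have $x_9=\dots=x_{12}=\frac12$ and all other coordinates zero. Intersect the cone generated by $R_0-x^0$ with $x_{11}=x_{12}=0$. The result is the cone $K\subseteq\mathbb R^{10}$ given by (9), with $x_{11},x_{12}$ omitted, and by $x_1,\dots,x_8\ge0$. It contains

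$$\begin{aligned}u^1&:=(1,1,0,0,1,1,1,0,1,1),\\ u^2&:=(0,0,1,1,0,0,1,0,-1,-1),\\ u^3&:=(0,0,1,0,0,1,1,1,-1,0).\end{aligned}$$

If $y^0\in Q$ maps to $x^0$, the cone generated by $Q-y^0$ maps onto the cone generated by $R_0-x^0$. Hence there is a regular space $W$ such that $K$ is the projection on $x$ of

$$\widehat K:=\{(x,y)\in W\mid y\ge0\}.$$

After setting to zero the coordinates of $y$ that vanish on $\widehat K$, we may assume that $\widehat K$ spans $W$. Then the equations of $K$ hold on $W$.

By Farkas' lemma, and by (10) applied to $W^\perp$, there are nonnegative integer vectors $\mu,\mu'$ such that, on $W$,

$$x_7-x_8=\mu y,\qquad x_1+x_8-x_6=\mu'y.$$

Add these and substitute $x_7=x_1+x_5-x_9$. This gives

$$2x_1+x_5-x_6-x_9=(\mu+\mu')y\quad\text{on }W.$$

Halving the corresponding vector of $W^\perp$ gives identities $\xi'x=\nu'y$ and $\xi''x=\nu''y$ on $W$, with $\nu',\nu''\ge0$ and $\nu'+\nu''=\mu+\mu'$. So the forms $\xi'x$ and $\xi''x$ are nonnegative on $K$. Each contains the term $x_1$, and each of the terms $x_5,-x_6,-x_9$ occurs in exactly one of them.

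Say $-x_6$ occurs in $\xi'x$. Evaluating at $u^3$ shows that $-x_9$ also occurs in $\xi'x$. Evaluating at $u^1$ then shows that $x_5$ does too. So $\xi'x=x_1+x_5-x_6-x_9=x_4$, and we have

$$x_4=\nu'y,\qquad x_1=\nu''y\quad\text{on }W.$$

By (10), there are integer points $(u^1,y^1)$ and $(u^2,y^2)$ in $\widehat K$. Since $\mu y^1=1$, some index $j$ has $\mu_j>0$ and $y^1_j>0$. The fourth coordinate of $u^1$ is zero, so $\nu'_j=0$, and hence $\nu''_j>0$. Thus on $\widehat K$, $y_j>0$ implies $x_1>0$.

The exchange of indices $1\leftrightarrow2$, $3\leftrightarrow4$, $5\leftrightarrow6$, $9\leftrightarrow10$ preserves $K$, $u^1$ and the form $x_7-x_8$. Repeating the argument with the exchanged indices, and with the same $\mu$ and $j$, we find:

$$\text{on }\widehat K,\quad y_j>0\ \text{ implies }\ x_1>0\text{ and }x_2>0.\tag{11}$$

Finally, halve $(u^1+u^2,\,y^1+y^2)$, where

$$u^1+u^2=(1,1,1,1,1,1,2,0,0,0).$$

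Both halves lie in $\widehat K$. One of them has $y_j>0$, and so $x_1=x_2=1$ by (11). The other then has $x_1=x_2=x_8=x_9=x_{10}=0$ and $x_7=1$. The equations give $x_4=0$ and $x_6=1$, contradicting $x_6\le x_1+x_8$. □

## 4. From affine maps to coordinates

The Proposition says nothing about general maps $\pi$, since every polytope is the image of a simplex. We now attach an assignment polytope to each variable. This forces a small integral formulation to display the original variables as coordinates.

Let $R\subseteq\mathbb R^k$ be a 0,1-polytope. Let $R[m]$ consist of all tuples $(X^1,\dots,X^k)$ of doubly stochastic matrices, with rows and columns indexed by $0,1,\dots,m$, whose *state* $(X^1_{00},\dots,X^k_{00})$ belongs to $R$.

By Birkhoff's theorem, a doubly stochastic matrix $X$ equals $X_{00}X'+(1-X_{00})X''$, with $X',X''$ doubly stochastic, $X'_{00}=1$ and $X''_{00}=0$. It follows that the vertices of $R[m]$ are the tuples of permutation matrices whose state is a vertex of $R$.

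**Theorem 3.** *Let $R\subseteq\mathbb R^k$ be a 0,1-polytope containing the all-one vector $\mathbf 1$. There is a $\gamma>0$ such that the following holds for all large $m$. If $(Q,\pi)$ is an integral totally unimodular formulation of $R[m]$ of size at most $2^{\gamma m}$, then there are a face $F$ of $Q$ and indices $j_1,\dots,j_k$ with*

$$R=\{(y_{j_1},\dots,y_{j_k})\mid y\in F\}.$$

We shall use the following case of the martingale inequality (Maurey [9]; see McDiarmid [10]). Let $\phi$ be a function on a product of symmetric groups whose degrees sum to at most $M$. Suppose that $\phi$ changes by at most $\eta$ when one component is multiplied by a transposition. Then, for the uniform distribution,

$$\Pr(|\phi-\mathbb E\phi|\ge\varepsilon)\le2\exp\!\big(-\varepsilon^2/(2M\eta^2)\big).\tag{12}$$

**Proof of Theorem 3.** If the theorem fails, there is a sequence of counterexamples with $m\to\infty$ and $\log N=o(m)$. All limits below refer to this sequence.

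We regard the entries of the $X^i$ as affine functions on $Q$. Each face of $Q$ is the convex hull of its integer points. Integer points map to vertices of $R[m]$, and every vertex arises in this way.

A *cell* is a triple $e=(i,p,q)$ with $p,q\ge1$, and we write $x_e:=X^i_{pq}$. The minimum of $x_e$ over $Q$ is zero, and the dual of this linear program has an integer optimal solution. So $x_e=\lambda_ey$ on $Q$, for some nonnegative integer vector $\lambda_e$. Call $j$ a *label* of $e$ if $(\lambda_e)_j\ge1$. Then

$$0\le y_j\le x_e\quad\text{on }Q.\tag{13}$$

If $y$ is an integer point with $x_e=1$, then $y_j=1$ for some label $j$ of $e$.

The vertices with state $\mathbf 1$ correspond to tuples $\sigma=(\sigma_1,\dots,\sigma_k)$ of permutations of $\{1,\dots,m\}$. For each $\sigma$ fix an integer point $y^\sigma\in Q$ mapping to it. For each cell $(i,p,\sigma_i(p))$ fix a label $j$ with $y^\sigma_j=1$, the *$\sigma$-label* of the cell.

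For a constant $t$, perform the following experiment. Choose $\sigma$ uniformly at random. For each $i$, choose a uniformly random sequence $p_{i,1},\dots,p_{i,t}$ of distinct rows from $\{1,\dots,m\}$. Put $q_{i,a}:=\sigma_i(p_{i,a})$, and let $j_{i,a}$ be the $\sigma$-label of the cell $(i,p_{i,a},q_{i,a})$. Put $p_{i,0}:=q_{i,0}:=0$, and write $X^i[a,a']$ for the entry of $X^i$ in row $p_{i,a}$ and column $q_{i,a'}$.

A *pattern* is a tuple $\tau=(\tau_1,\dots,\tau_k)$ of permutations of $\{0,\dots,t\}$. Its *state* is the 0,1-vector $z$ with $z_i=1$ if and only if $\tau_i(0)=0$. The pattern *occurs* if some integer point $y\in Q$, called a *witness*, satisfies

$$X^i[a,\tau_i(a)]=1\ \text{ for all } i,a,\qquad y_{j_{i,a}}=1\ \text{ whenever }\tau_i(a)=a\ge1.\tag{14}$$

Call a vertex $z$ of $R$ *good* if, for every $t$, each pattern with state $z$ occurs with probability $1-o(1)$.

*Claim 1. The vertex $\mathbf 1$ is good.*

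Let $\tau$ have state $\mathbf 1$. Condition on the cells $(i,p_{i,a},q_{i,a})$ with $\tau_i(a)=a\ge1$, which we call *kept*. Then $\sigma$ is uniform on the set $\Sigma$ of tuples containing the kept cells. This set is a product of $k$ symmetric groups, of degrees between $m-t$ and $m$.

Partition $\Sigma$ into at most $N^{kt}$ classes according to the $\sigma$-labels of the kept cells. With probability at least $1-1/m$, the class $\mathscr A$ of $\sigma$ satisfies

$$|\mathscr A|/|\Sigma|\ge 1/(mN^{kt})=e^{-o(m)}.\tag{15}$$

Condition on such a class.

A *placement* assigns a cell of $X^i$ to each pair $(i,a)$ with $\tau_i(a)\ne a$, so that no two assigned or kept cells of one matrix share a row or a column. For a set $\mathscr B$ of placements, let $\nu(\mathscr B)$ be its density among all placements. Let $\phi_{\mathscr B}(\sigma)$ be its density among the placements contained in $\sigma$.

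By symmetry, the mean of $\phi_{\mathscr B}$ over $\Sigma$ is $\nu(\mathscr B)$. A transposition affects two rows, so it changes $\phi_{\mathscr B}$ by at most $2t/(m-t)\le4t/m$. By (12) and (15), for each fixed $\varepsilon>0$, the fraction of $\sigma\in\mathscr A$ with $|\phi_{\mathscr B}(\sigma)-\nu(\mathscr B)|\ge\varepsilon$ is $o(1)$, uniformly in $\mathscr B$.

Let $\mathscr B$ consist of the placements contained in no member of $\mathscr A$. Then $\phi_{\mathscr B}$ vanishes on $\mathscr A$, so $\nu(\mathscr B)=o(1)$.

Giving each pair $(i,a)$ the column of $(i,\tau_i(a))$ is a bijection on placements. So the inverse image $\mathscr B'$ of $\mathscr B$ has $\nu(\mathscr B')=o(1)$, and the mean of $\phi_{\mathscr B'}$ over $\mathscr A$ is $o(1)$. This mean is the probability that the placement drawn in the experiment lies in $\mathscr B'$.

If the drawn placement is not in $\mathscr B'$, its image is contained in some $\sigma'\in\mathscr A$. The kept cells have the same labels for $\sigma'$ as for $\sigma$. So $y^{\sigma'}$ is a witness for $\tau$, which proves Claim 1.

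*Claim 2. If $z$ is good and $z'$ is a vertex of $R$ adjacent to $z$, then $z'$ is good.*

Let $\tau'$ be a pattern on $\{0,\dots,t\}$ with state $z'$, and fix $\rho\ge2$. Perform the experiment with $t+\rho+2$ in place of $t$. Its first $t$ indices are distributed as in the original experiment.

Put $w:=t+2$, and extend each $\tau'_i$ by fixing $t+1$. Let $I_i$ be the set of fixed points of $\tau'_i$ in $\{1,\dots,t\}$, and define

$$L_i:=I_i\cup\{t+3,\dots,t+\rho+2\},\qquad M_i:=\{0,\dots,t+1\}\setminus I_i .$$

Define a permutation $\tau_i$ of $M_i$ as follows. If $z_i=z'_i$, it agrees with $\tau'_i$. Otherwise it arises from $\tau'_i$ by exchanging the images of $0$ and one other index. That index is $t+1$ if $z'_i=1$, and $(\tau'_i)^{-1}(0)$ if $z'_i=0$. In all cases, $\tau_i(0)=0$ if and only if $z_i=1$.

Let $F_0$ be the face of $Q$ on which the state lies on the edge $zz'$, and the selected rows of each $X^i$ vanish outside the entries

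$$\begin{aligned}&X^i[a,\tau_i(a)],\quad X^i[a,\tau'_i(a)]&&(a\in M_i),\\ &X^i[a,a],\quad X^i[a,w],\quad X^i[w,a]&&(a\in L_i).\end{aligned}$$

At an integer point of $F_0$, the rows indexed by $M_i$ follow $\tau_i$ if the state is $z$, and $\tau'_i$ if it is $z'$. The rows indexed by $L_i\cup\{w\}$ follow a transposition $(a\ w)$ with $a\in L_i$. So by (13),

$$\delta_i(y):=|L_i|-1-\sum_{a\in L_i}y_{j_{i,a}}\ \ge\ 0\quad\text{on }F_0 .$$

For each $(a_1,\dots,a_k)\in L_1\times\dots\times L_k$, combine the $\tau_i$ with the transpositions $(a_i\ w)$. This gives a bounded number of patterns, all with state $z$. With probability $1-o(1)$ they all occur, and we assume that they do.

Their witnesses lie in $F_0$. On the coordinates $j_{i,a}$ $(a\in L_i)$, the witness for $(a_1,\dots,a_k)$ is $0$ at $a=a_i$ and $1$ elsewhere. In particular these coordinates are distinct, and each $\delta_i$ vanishes at all these witnesses.

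Choose $i_0$ with $z_{i_0}\ne z'_{i_0}$, and let $s:=\pm(X^{i_0}_{00}-z_{i_0})$, with the sign chosen so that $s=1$ at state $z'$. This function has integer coefficients, and it takes only the values $0$ and $1$ at integer points of $F_0$. Both values are attained.

For $i=1,\dots,k$, let $\alpha_i$ be the minimum of $\delta_i$ over the integer points of $F_{i-1}$ with $s=1$. Then $\delta_i\ge\alpha_is$ is valid on $F_{i-1}$. Let $F_i$ be the face of $F_{i-1}$ on which equality holds. Inductively, $F_i$ contains all the witnesses and an integer point with $s=1$. Let $y^*$ be such a point in $F_k$.

We show that $\alpha_i\le1$. Suppose $\alpha_i>0$. The linear space parallel to $F_k$ is given by $Av=0$ and some equations $v_j=0$, so it is regular. Project it on the coordinates $j_{i,a}$ $(a\in L_i)$. Differences of witnesses span all vectors with sum zero, and the difference of $y^*$ and a witness has sum $-\alpha_i\ne0$. So the projection is onto.

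By (10), the space contains an integer vector $v$ whose projection is minus a unit vector. Along $v$, the function $\delta_i$ increases by $1$, while $s$ changes by an integer. Since $\delta_i=\alpha_is$ on $F_k$, we get $\alpha_i=1$.

Thus $y^*$ has state $z'$, and for each $i$ at most two indices $a\in L_i$ have $y^*_{j_{i,a}}=0$. If for each $i$ these indices avoid $I_i$, then by (13) the point $y^*$ is a witness for the original pattern $\tau'$.

Now condition on $\sigma$, on the rows $p_{i,a}$ with $a\notin L_i$, and on the unordered sets $\{p_{i,a}\mid a\in L_i\}$. These data determine $F_0$, the functions $\delta_i$, and whether all the patterns above occur. So $y^*$ can be chosen to depend only on these data. Given them, the rows indexed by $I_i$ form a uniformly random subset of size $|I_i|\le t$ of the rows indexed by $L_i$.

Hence $\tau'$ fails to occur with probability at most $o(1)+2kt/\rho$. As $\rho$ is arbitrary, Claim 2 follows.

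The graph of $R$ is connected, so all its vertices are good. Take $t=1$. For each vertex $z$, consider the pattern in which $\tau_i$ is the identity if $z_i=1$, and $(0\ 1)$ otherwise. For large $m$, some outcome of the experiment makes all these patterns occur. Fix such an outcome and put $j_i:=j_{i,1}$.

Let $F$ be the subset of $Q$ on which, for each $i$, rows $p_{i,0},p_{i,1}$ of $X^i$ vanish outside columns $q_{i,0},q_{i,1}$, and $y_{j_i}=X^i[1,1]$. By (13), $F$ is a face. On $F$ we have

$$y_{j_i}=X^i[1,1]=X^i[0,0]=X^i_{00}.$$

So the projection of $F$ on these coordinates is contained in $R$. The witnesses lie in $F$, so the projection contains every vertex of $R$. This contradicts the choice of the sequence. □

## 5. Applications

Each face of a polyhedron (1) is again of the form (1), with the same $N$, as it arises by adding equations $y_j=0$.

**I. Two crossing pairs (proof of Theorem 2).** Start with the system of Section 3. For each arrow $a_i$, add new points $l_0,\dots,l_m,r_0,\dots,r_m$, and put them in exactly those sets that contain the head of $a_i$. Let $a_i$ now end in $l_0$. Add arrows $(l_p,r_q)$ for $(p,q)\ne(0,0)$, with variables $X^i_{pq}\in[0,1]$. The inequalities of the old sets are unchanged.

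Add the singletons $\{l_p\}$ $(p\ge0)$ and $\{r_q\}$ $(q\ge1)$ and their complements to the collection. Choose $f$ on them so as to impose

$$\sum_{q\ge1}X^i_{0q}=x_i,\qquad \sum_{q\ge0}X^i_{pq}=1\ \ (p\ge1),\qquad \sum_{p\ge0}X^i_{pq}=1\ \ (q\ge1).$$

Singletons and their complements cross nothing. So there are still exactly two crossing pairs, and (2) and (3) hold as before. The system has $48m+36$ sets and $12(m+1)^2$ variables.

With $X^i_{00}:=1-x_i$, the equations say that $X^i$ is doubly stochastic. So our polytope is a copy of $R[m]$, where $R:=\mathbf 1-R_0$. Since $0\in R_0$, we have $\mathbf 1\in R$. By Theorem 3 and the Proposition, for large $m$ every integral totally unimodular formulation has size more than $2^{\gamma m}$.

For the upper bound, the permutations of $\{0,\dots,m\}$ correspond to the paths from $\emptyset$ to $\{0,\dots,m\}$ in the directed graph of the subset lattice (cf. [2]). For each vertex $z$ of $R$, join twelve such graphs in series, restricting the first step of the $i$-th graph so that $X^i_{00}=z_i$. Join the resulting networks in parallel. The unit flows form an integral formulation of size $2^{O(m)}$. □

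**II. Lucchesi–Younger theorem.** A *dijoin* of a weakly connected directed graph is a set of arrows meeting every directed cut. Equivalently, adding the reverses of these arrows makes the graph strongly connected. By [8], the convex hull of the dijoins is given by $0\le x\le1$ and the directed cut inequalities. This is Application IV of [13].

**Corollary.** *There are directed graphs with $O(m)$ vertices for which every integral totally unimodular formulation of the convex hull of the dijoins has size $2^{\Omega(m)}$.*

**Proof.** Schrijver [12] constructed a directed graph $D$ with a set $B$ of arrows that meets each directed cut at least twice but contains no two disjoint dijoins. Let $R$ be the convex hull of the dijoins of $D$. It contains $\mathbf 1$ and $\frac12\chi^B$.

Suppose $R$ were a coordinate projection of a polyhedron (1) with $d$ integral. By total unimodularity, $\chi^B$ is then the projection of an integer $y\ge0$ with $Ay=2d$. For the same reason, there is an integer $y'$ with $0\le y'\le y$ and $Ay'=d$. But then $y'$ and $y-y'$ give two disjoint dijoins in $B$. So by Theorem 3, integral formulations of $R[m]$ have size $2^{\Omega(m)}$.

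Construct $D_m$ from $D$ as follows. For each arrow $(u,v)$ of $D$, add points $l_0,\dots,l_m,r_0,\dots,r_m$, all arrows $(l_p,r_q)$, and the arrows $(u,r_0)$ and $(l_0,v)$. Each new point is a source or a sink. So the following conditions define a face of the dijoin polytope of $D_m$: the old arrows and the arrows $(l_0,r_0)$ have value zero, and the arrows at each new point have total value one.

On this face $x(u,r_0)=x(l_0,v)$. Calling this value $X_{00}$, and putting $X_{pq}:=x(l_p,r_q)$ otherwise, we obtain a doubly stochastic matrix for each arrow of $D$.

Take permutation matrices, and add the reverses of the corresponding arrows. If $X_{00}=0$, the new points belonging to $(u,v)$ form a strongly connected set, entered only from $u$ and left only towards $v$. If $X_{00}=1$, they lie in one strong component together with $u$ and $v$. So the chosen arrows form a dijoin of $D_m$ if and only if the state is a dijoin of $D$. Hence the face is a copy of $R[m]$. A formulation of a polytope restricts to a formulation of each face, and the corollary follows. □

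## 6. Some final remarks

The proof of Theorem 1 uses the inclusion $S'\subset S$ only to order the sets. So the theorem also holds under Hassin's weaker condition (3′) in [13]. It applies to example (32) of [13], which has one crossing pair. The system (9) has the least number of crossing pairs for which the conclusion of the Proposition can hold.

We have not used the variant (31) of [13], in which $S$ and $T$ may be replaced by any number of sets. As printed, that condition is too weak. If $\emptyset\in\mathscr C$ and $f(\emptyset)=0$, it is always satisfied by the replacement $\emptyset,S,T$. With three pairwise crossing sets it then admits the system $x\ge0$, $x_1+x_2\le1$, $x_1+x_3\le1$, $x_2+x_3\le1$, which is not totally dual integral.

Grishuhin's framework [5] contains all totally unimodular systems. Theorem 2 shows that this part of it does not absorb the systems (4) through integral formulations of subexponential size.

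The Proposition allows a real right-hand side. The proof of Theorem 3, however, uses the integrality of both $d$ and $\pi$. We do not know whether Theorem 2 or the Corollary remains true without it.

Two further questions remain. The bound in Theorem 2 is exponential in the number of sets, but only in the square root of the number of variables. Can it be made exponential in the number of variables? And is there always a small integral formulation if the only crossings are among three pairwise crossing sets?
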